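\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title[The approximation theorem for long range games]{A short proof of the approximation theorem for long range games, with a corrected hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the theorem of Albertini and Dai Pra that equilibria of a finite state long range game give quasi-Nash equilibria of the $N$-player games. We keep their convexity and continuity assumptions, and take independent initial states with the correct mean limit. A short proof follows from one bound on the regret, in which the deviating strategy does not appear. We obtain that: a) if the $N$-player costs converge uniformly over the players, all regrets vanish uniformly; b) if they converge on average over the players, with the maximum over each player's own state taken inside the average, the mean regret vanishes. The original statement omits this maximum, and a two-state example shows that it is false in that generality. We prove it with the original hypothesis when the initial laws are uniformly positive, and also when each player has an influence of order $1/N$ on the cost errors of the others.
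\end{abstract}

\maketitle

\section{Introduction}

In a mean field game \cite{HMC,LL} each player sees the others only through the empirical measure of their states. Spatial structure can be added by giving player $i$ a fixed position $u_i^N$, and letting her cost depend on this position and on the measure
\begin{equation}\label{emp}
m^{N,i}_{\bm x}:=\frac1{N-1}\sum_{j\ne i}\delta_{(u_j^N,x_j)},
\end{equation}
where $\bm x=(x_1,\dots,x_N)$ lists the states. Kac and graphon interactions are of this kind. Albertini and Dai Pra \cite{AD} study such games for finite state Markov chains, and call the limit as $N\to\infty$ a \emph{long range game}. Their main result, \cite[Theorem 6]{AD}, states that the feedback of any equilibrium of the limit is quasi-Nash for the $N$-player game. The claim is made for all players if the costs converge uniformly (their Assumption 5(a)), and for most players if the costs converge on average (their Assumption 5(b)).

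This note gives a simpler proof, which also brings to light an error in the second claim. We work under the convexity and continuity assumptions of \cite{AD}, and under a condition on the initial states that is weaker than the one used implicitly there. The results are as follows.
\begin{itemize}
\item[a)] The claim under Assumption 5(a) holds as stated.
\item[b)] The claim under Assumption 5(b) is false in general, so it cannot be proved as printed. That assumption controls the cost of a player in the state she occupies, but not in the states to which she could move. The claim holds once these are controlled too (Assumption 5(c) below).
\item[c)] Assumption 5(b) itself suffices if the initial laws are uniformly positive. It also suffices if each player has an influence of order $1/N$ on the cost errors of the others. The applications in \cite{AD} are therefore not affected.
\end{itemize}

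The proof in \cite{AD} passes through an intermediate cost functional. It takes two limits, both uniform over the deviating strategies, and handles the first with a basis of weak neighborhoods. We remove the deviation \emph{before} taking any limit, by maximizing over the finitely many states the deviator can occupy. What remains is inequality \eqref{key}, whose right side involves only the process in which nobody deviates. One almost sure limit for this process then serves all players and all deviations, and the different modes of convergence of the costs are read off from the same inequality. The regularity we need comes from the single convexity estimate \eqref{stab}. This includes the continuity of a player's law in her position, which is used without proof in \cite{AD}. No result of \cite{AD} enters the proof of the theorem.

The ingredients are classical; what we contribute is their arrangement and the correction of the statement. Comparing the $N$-player cost with the cost against the limit flow goes back to \cite{HMC}; see \cite{GMS,CF} for the finite state theory. When players interact only through the costs, a deviation leaves the other players unchanged and independent. This is exploited in \cite{CL}, in \cite{AD}, and in a short argument for identically distributed players in discrete time in \cite[Appendix A.2]{GL}. The joint law of label and state, and the distinction between maximal and mean regret, appear in \cite{LS}; equilibria for most players appear in \cite{CK}. Estimate \eqref{stab} merges two computations from \cite[Lemma 14]{AD}. Lemma \ref{lem:lln} combines Varadarajan's argument \cite{Va} with the usual device of following a maximizing index, used for instance in \cite{DT}.

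Sections 2 and 3 describe the $N$-player game and its limit. The theorem is stated in Section 4. Section 5 contains the counterexample and the criterion of small influence. The proof of the theorem occupies Section 6.

\section{The $N$-player game}

Fix a finite state space $\Sigma$, a compact metric space $\U$ and a horizon $T>0$. For $N\ge2$, the players have distinct deterministic positions $u_1^N,\dots,u_N^N\in\U$. We write $P(\U\times\Sigma)$ for the probability measures on $\U\times\Sigma$, with the weak topology. The configuration obtained from $\bm x\in\Sigma^N$ by replacing $x_i$ with $y$ is denoted by $[\bm x^i,y]$.

A single probability space carries independent Poisson random measures $\mathcal N_i$, $i\ge1$, on $[0,T]\times[0,\infty)\times\Sigma$, with intensity $dt\,d\xi$ times counting measure. It also carries initial states $X_i^N(0)$, independent of these measures. A \emph{strategy} is a process $\beta$ with values in $[0,\infty)^\Sigma$ that satisfies $\int_0^T\|\beta(t)\|dt<\infty$ almost surely and is predictable for the filtration generated by the initial states and the $\mathcal N_j$. The set of strategies is $\mathcal B$. If player $i$ uses $\beta$, she moves to $y$ at time $t$ whenever $\mathcal N_i$ has an atom $(t,\xi,y)$ with $0<\xi<\beta_y(t)$. Thus $\beta_y$ is her rate of jumping to $y$. Every time-integrable feedback of the states of all players defines such a strategy.

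When the players use $\bm\alpha=(\alpha^1,\dots,\alpha^N)$ and $\bm X$ is the resulting state process, player $i$ pays
\begin{multline*}
J_i^N(\bm\alpha):=\E\bigg[\int_0^T\Big(L(X_i(t),\alpha^i(t),u_i^N)+F_N(X_i(t),m^{N,i}_{\bm X(t)},u_i^N)\Big)dt\\
+G_N(X_i(T),m^{N,i}_{\bm X(T)},u_i^N)\bigg].
\end{multline*}
Here $L:\Sigma\times[0,\infty)^\Sigma\times\U\to\R$ and $F_N,G_N:\Sigma\times P(\U\times\Sigma)\times\U\to\R$. We write $[\bm\alpha^{-i};\beta]$ for the profile in which player $i$ switches to $\beta$ and the others keep their feedbacks.

\begin{defn}
The \emph{regret} of player $i$ under a feedback profile $\bm\alpha$ is
\[
R_i^N:=J_i^N(\bm\alpha)-\inf_{\beta\in\mathcal B}J_i^N([\bm\alpha^{-i};\beta])\ \ge0.
\]
The profile is an \emph{$\e$-$\delta$-Nash equilibrium} if $R_i^N\le\e$ for at least $N(1-\delta)$ players. It is an \emph{$\e$-Nash equilibrium} if this holds for all players.
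\end{defn}

Since all predictable deviations are allowed, this is the stronger of the two notions considered in \cite{AD}.

\section{The long range game}

Suppose that $\frac1N\sum_i\delta_{u_i^N}$ converges weakly to $\mu$, and let $\mathcal P_\mu$ be the set of elements of $P(\U\times\Sigma)$ with first marginal $\mu$. The limit game has interaction costs $F,G:\Sigma\times P(\U\times\Sigma)\times\U\to\R$. We number the assumptions as in \cite{AD}. The monotonicity condition, Assumption 3 there, is not needed.

\medskip\noindent
\emph{Assumption 1.} $L$ is differentiable in $a$, and both $L(x,a,u)$ and $\nabla_aL(x,a,u)$ are continuous in $u$. For some $\gamma>0$ and all $x,a,\tilde a,u$,
\begin{equation}\label{convex}
L(x,\tilde a,u)\ge L(x,a,u)+\nabla_aL(x,a,u)\cdot(\tilde a-a)+\gamma\|\tilde a-a\|^2 .
\end{equation}

\noindent
\emph{Assumption 2.} $F$ and $G$ are bounded, and their restrictions to $\Sigma\times\mathcal P_\mu\times\U$ are continuous.

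\medskip
For $p\in\R^\Sigma$ put
\[
H(x,p,u):=-\min_{a\in[0,\infty)^\Sigma}\Big[\sum_{y\ne x}a_yp_y+L(x,a,u)\Big].
\]
By \eqref{convex} the minimum is attained at exactly one point $a^*(x,p,u)$. Given a function $V(t,x,u)$, set
\[
\nabla V(t,x,u):=\big(V(t,y,u)-V(t,x,u)\big)_{y\in\Sigma},\qquad
\alpha^*(t,x,u):=a^*(x,\nabla V(t,x,u),u).
\]
Let $A(t,u)$ be the matrix with zero row sums and off-diagonal entries $A_{xy}(t,u)=\alpha^*_y(t,x,u)$. The equations of the long range game are
\begin{equation}\label{LRG}
\begin{aligned}
\partial_tV(t,x,u)&=H(x,\nabla V(t,x,u),u)-F(x,m(t),u), & V(T,x,u)&=G(x,m(T),u),\\
\partial_tm(t,u)&=m(t,u)A(t,u), & m(0,u)&=m_0(u).
\end{aligned}
\end{equation}
Here $m(t,u)=(m_x(t,u))_{x\in\Sigma}$ is a probability row vector, measurable in $u$, and $m(t)\in\mathcal P_\mu$ is the measure $m_x(t,u)\mu(du)$. A solution $(V,m)$ satisfies these differential equations on $[0,T]$ for every $u\in\U$.

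\section{The Approximation Theorem}

We first link the initial states to $m_0$, and recall the continuity condition of \cite{AD}.

\medskip\noindent
\emph{Assumption 0.} For each $N$ the variables $X_1^N(0),\dots,X_N^N(0)$ are independent. For every continuous $\psi:\U\times\Sigma\to\R$,
\[
\frac1N\sum_{j=1}^N\E\,\psi(u_j^N,X_j^N(0))\longrightarrow\int\psi\,dm(0).
\]

\noindent
\emph{Assumption 4.} If $\rho_n\in P(\U\times\Sigma)$ converges to $\rho\in\mathcal P_\mu$, then $Q(x,\rho_n,u)\to Q(x,\rho,u)$ uniformly in $u$, for $Q=F,G$ and every $x$.

\begin{rem}
No hypothesis on the initial states is listed in \cite{AD}. The proof there takes them independent with laws $m_0(u_j^N)$, and uses continuity of these laws in the position. This implies Assumption 0. Our assumption also allows a discontinuous $m_0$, or deterministic initial states, provided the displayed limit holds.
\end{rem}

To compare $F_N,G_N$ with $F,G$, define
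\[
D_i^N(\bm x):=\sum_{Q\in\{F,G\}}\big|Q_N(x_i,m^{N,i}_{\bm x},u_i^N)-Q(x_i,m^{N,i}_{\bm x},u_i^N)\big|,\qquad
\bar D_i^N(\bm x):=\max_{y\in\Sigma}D_i^N([\bm x^i,y]).
\]
The following limits are as $N\to\infty$.

\medskip\noindent
\emph{Assumption 5(a).} $\max_{\bm x}\max_i D_i^N(\bm x)\to0$.

\smallskip\noindent
\emph{Assumption 5(b).} $\max_{\bm x}\frac1N\sum_i D_i^N(\bm x)\to0$.

\smallskip\noindent
\emph{Assumption 5(c).} $\max_{\bm x}\frac1N\sum_i\bar D_i^N(\bm x)\to0$.

\medskip\noindent
The first two are those of \cite{AD}. The third lies between them: 5(a) implies 5(c), which implies 5(b).

\begin{thm}\label{main}
Let Assumptions 0, 1, 2 and 4 hold, and let $(V,m)$ be any solution of \eqref{LRG}. Let $\bm\alpha^N$ be the profile in which player $i$ uses the feedback $\alpha^*(t,x_i,u_i^N)$, and let $R_i^N$ be its regrets.
\begin{itemize}
\item[(i)] Under Assumption 5(a), $\max_iR_i^N\to0$. Hence $\bm\alpha^N$ is an $\e_N$-Nash equilibrium with $\e_N\to0$.
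\item[(ii)] Under Assumption 5(c), $\frac1N\sum_iR_i^N\to0$, and $\bm\alpha^N$ is an $\e_N$-$\delta_N$-Nash equilibrium with $\e_N,\delta_N\to0$.
\item[(iii)] The conclusions of (ii) hold under Assumption 5(b) if $\inf_{N,i,y}\PP(X_i^N(0)=y)>0$.
\end{itemize}
\end{thm}

\section{Examples}

This section concerns the scope of Assumption 5(b). It is not used in the proof of Theorem \ref{main}.

\subsection{A reward for being alone}

\begin{prop}\label{counter}
There is a model satisfying Assumptions 0, 1, 2, 4 and 5(b), with constant $m_0$, in which $R_i^N\ge\frac12(1-e^{-T/2})$ for all $N$ and $i$. The bound is achieved by a feedback deviation.
\end{prop}

\begin{proof}
Take $\Sigma=\{1,2\}$, $\U=[0,1]$ and $u_i^N=i/N$. Let all players start in state $1$, and let $m_0\equiv(1,0)$. Put $L(x,a,u)=\|a\|^2$, $F=G=F_N=0$, and
\[
G_N(x,\rho,u)=-\mathbf 1_{\{x=2\}}\big(1-(N-1)\rho(\U\times\{2\})\big)^+ .
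\]
Assumptions 0, 1, 2 and 4 clearly hold. We have $D_i^N(\bm x)=1$ if $i$ is the only player in state $2$, and $D_i^N(\bm x)=0$ otherwise. So $\sum_iD_i^N(\bm x)\le1$, and Assumption 5(b) holds.

System \eqref{LRG} is solved by $V=0$ and $m(t,u)=(1,0)$, with $\alpha^*=0$. Under $\bm\alpha^N$ nobody moves and every cost is zero. Suppose instead that player $i$ jumps from $1$ to $2$ at rate $1/2$, with all her other rates equal to zero. Her jump time $\tau$ is exponential with mean $2$, and her cost is
\[
\tfrac14\E[\tau\wedge T]-\PP(\tau\le T)=-\tfrac12(1-e^{-T/2}).\qedhere
\]
\end{proof}

This contradicts the first assertion of \cite[Theorem 6]{AD}. The faulty step, in \cite[Section 6.3]{AD}, uses Assumption 5(b) to bound an average over $i$ of suprema over the deviations of player $i$. The terms of that average involve different configurations, whereas Assumption 5(b) evaluates all terms at the same one.

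\subsection{Models with small individual influence}

\begin{prop}\label{small}
Suppose there is a constant $C$ such that, for all $N$ and all $j\ne i$, changing $x_j$ changes $D_i^N(\bm x)$ by at most $C/N$. Then Assumption 5(b) implies Assumption 5(c).
\end{prop}

\begin{proof}
Fix $\bm x$, and choose $y_i$ with $\bar D_i^N(\bm x)=D_i^N([\bm x^i,y_i])$. For $n\le N$, split the players into $n$ groups of size at most $2N/n$. For a group $B$, let $\bm x^B$ be obtained from $\bm x$ by replacing $x_j$ with $y_j$ for all $j\in B$. Then $\bar D_i^N(\bm x)\le D_i^N(\bm x^B)+2C/n$ for $i\in B$. Summing over $i\in B$ and over the groups gives
\[
\frac1N\sum_i\bar D_i^N(\bm x)\le n\max_{\bm z\in\Sigma^N}\frac1N\sum_iD_i^N(\bm z)+\frac{2C}n .
\]
Take the maximum over $\bm x$, then let $N\to\infty$ and finally $n\to\infty$.
\end{proof}

The hypothesis of Proposition \ref{small} holds for two body costs
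\[
\frac1{N-1}\sum_{j\ne i}K^N(u_i^N,u_j^N)f(x_i,x_j)
\]
with uniformly bounded kernels $K^N$ and a bounded limit kernel $K$. This covers the bounded kernels converging in cut norm, including the generalized Erd\H{o}s--R\'enyi graphs, for which Assumption 5(b) is checked in \cite[Propositions 11 and 12]{AD}. In the other examples of \cite{AD} one has $F_N=F$ and $G_N=G$, so Assumption 5(a) holds.

\section{Proofs}

Throughout this section Assumptions 0, 1, 2 and 4 hold, and $\bm X=\bm X^N$ is the state process under $\bm\alpha^N$. Its coordinates are independent Markov chains. The $j$-th has transition matrix $\Pi(t,u_j^N)$ from time $0$ to time $t$, where
\[
\partial_t\Pi(t,u)=\Pi(t,u)A(t,u),\qquad\Pi(0,u)=I .
\]
By uniqueness for linear equations, $m(t,u)=m_0(u)\Pi(t,u)$.

\subsection{Two lemmas}

We use the standard continuous dependence theorem for differential equations (see \cite[Chapter V]{Ha}) in the following form. Let $f:[0,T]\times\R^k\times\U\to\R^k$ be continuous, and Lipschitz in its second variable on bounded sets, uniformly in the other two. Suppose $z(\cdot,u)$ solves $\dot z=f(t,z,u)$ on all of $[0,T]$ for every $u$, and $z(0,\cdot)$ or $z(T,\cdot)$ is continuous. Then $z$ is jointly continuous. (In the forward case, until $\|z(t,\tilde u)-z(t,u)\|$ reaches $1$, Gronwall's lemma bounds it by a constant times $\|z(0,\tilde u)-z(0,u)\|+\sup_s\|f(s,z(s,u),\tilde u)-f(s,z(s,u),u)\|$, which vanishes as $\tilde u\to u$.)

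\begin{lem}\label{lem:cont}
The functions $V$, $\alpha^*$ and $\Pi$ are continuous in $(t,u)$.
\end{lem}

\begin{proof}
Fix $x$. Let $\ell$ and $\tilde\ell$ be the functions minimized in $H(x,p,u)$ and $H(x,\tilde p,\tilde u)$, with minimizers $a$ and $\tilde a$. Put $r:=\|\nabla\tilde\ell(a)-\nabla\ell(a)\|$. Minimality of $a$ gives $\nabla\ell(a)\cdot(\tilde a-a)\ge0$, so by \eqref{convex}
\begin{equation}\label{stab}
0\ \ge\ \tilde\ell(\tilde a)-\tilde\ell(a)\ \ge\ -r\|\tilde a-a\|+\gamma\|\tilde a-a\|^2 .
\end{equation}
As $(\tilde p,\tilde u)\to(p,u)$, Assumption 1 gives $r\to0$ and $\tilde\ell(a)\to\ell(a)$. Then \eqref{stab} gives $\tilde a\to a$ and $\tilde\ell(\tilde a)\to\ell(a)$. Thus $a^*$ and $H$ are continuous. Since $H(x,p,u)-H(x,\tilde p,u)\le\|a^*(x,p,u)\|\,\|p-\tilde p\|$ and $\U$ is compact, $H$ is Lipschitz in $p$ on bounded sets, uniformly in $u$.

The flow $t\mapsto m(t)$ is continuous by dominated convergence, so $F(x,m(t),u)$ and $G(x,m(T),u)$ are continuous in $(t,u)$. By continuous dependence, $V$ is continuous. Hence so are $\alpha^*$ and $A$, and, by continuous dependence again, $\Pi$.
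\end{proof}

\begin{lem}\label{lem:lln}
For every $t\in[0,T]$, almost surely,
\[
\theta_N(t):=\max_{Q\in\{F,G\}}\ \max_{i\le N,\ y\in\Sigma}\big|Q(y,m^{N,i}_{\bm X(t)},u_i^N)-Q(y,m(t),u_i^N)\big|\longrightarrow0 .
\]
\end{lem}

\begin{proof}
Let $\rho_N:=\frac1N\sum_j\delta_{(u_j^N,X_j(t))}$, and let $\phi:\U\times\Sigma\to[-1,1]$ be continuous. The function $\psi(u,x):=\sum_y\Pi_{xy}(t,u)\phi(u,y)$ is continuous by Lemma \ref{lem:cont}, so Assumption 0 gives
\[
\E\int\phi\,d\rho_N=\frac1N\sum_j\E\,\psi(u_j^N,X_j(0))\longrightarrow\int\psi\,dm(0)=\int\phi\,dm(t).
\]
Now $\int\phi\,d\rho_N$ is an average of $N$ independent variables in $[-1,1]$. By Hoeffding's inequality \cite{Ho}, it differs from its mean by more than $\eta$ with probability at most $2e^{-N\eta^2/2}$. The Borel--Cantelli lemma, applied to a countable dense set of functions $\phi$, shows that $\rho_N\to m(t)$ almost surely.

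Fix an outcome for which this holds, and let $i_N$ attain the maximum in $\theta_N(t)$. The integrals of any $\phi$ as above against $m^{N,i_N}_{\bm X(t)}$ and $\rho_N$ differ by at most $2/N$. So $m^{N,i_N}_{\bm X(t)}\to m(t)$, and Assumption 4 gives $\theta_N(t)\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $\lambda$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. We claim that
\begin{equation}\label{key}
R_i^N\ \le\ 2\int\E\big[\theta_N(t)+\bar D_i^N(\bm X(t))\big]\,\lambda(dt).
\end{equation}

Write $u=u_i^N$. Let player $i$ use $\beta\in\mathcal B$, and call her state $Y$. By \eqref{convex}, $L(x,a,u)\ge\|a\|-C$ for some $C$. So her cost is infinite unless $\E\int_0^T\|\beta(t)\|dt<\infty$, which we may therefore assume. By \eqref{LRG} and the definition of $H$,
\[
\partial_tV(t,x,u)+a\cdot\nabla V(t,x,u)+L(x,a,u)+F(x,m(t),u)\ge0
\]
for all $a$, with equality at $a=\alpha^*(t,x,u)$. Dynkin's formula for $V(t,Y(t),u)$ then gives
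\begin{equation}\label{verif}
\E\bigg[\int_0^T\Big(L(Y(t),\beta(t),u)+F(Y(t),m(t),u)\Big)dt+G(Y(T),m(T),u)\bigg]\ge\E\,V(0,X_i(0),u),
\end{equation}
with equality when $\beta$ is the feedback $\alpha^*(\cdot,\cdot,u)$.

Every other player reacts only to her own state, so her path is $X_j$, whatever $\beta$ is. Hence $J_i^N([\bm\alpha^{N,-i};\beta])$ is the left side of \eqref{verif} with $Q(Y(t),m(t),u)$ replaced by $Q_N(Y(t),m^{N,i}_{\bm X(t)},u)$, for $Q=F,G$. For every value of $Y(t)$, these two quantities differ by at most $\theta_N(t)+\bar D_i^N(\bm X(t))$. Writing $I$ for the integral in \eqref{key}, we obtain
\[
J_i^N(\bm\alpha^N)-I\ \le\ \E\,V(0,X_i(0),u)\ \le\ J_i^N([\bm\alpha^{N,-i};\beta])+I ,
\]
which proves \eqref{key}.

The term $\int\E\,\theta_N(t)\,\lambda(dt)$ does not depend on $i$, and it tends to $0$ by Lemma \ref{lem:lln} and bounded convergence. Taking the maximum over $i$ in \eqref{key} proves (i), since $\max_{\bm x}\bar D_i^N=\max_{\bm x}D_i^N$. Averaging over $i$ shows that $r_N:=\frac1N\sum_iR_i^N\to0$ under Assumption 5(c). At most $N\sqrt{r_N}$ players have $R_i^N>\sqrt{r_N}$, so (ii) holds with $\e_N=\delta_N=\sqrt{r_N}$.

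For (iii), the rates $\alpha^*$ are bounded by Lemma \ref{lem:cont}, so the probability of never leaving the initial state is bounded below. Hence $\PP(X_i(t)=y)\ge c$ for some $c>0$ and all $N,i,t,y$. By independence,
\[
\E\,D_i^N(\bm X(t))=\sum_y\PP(X_i(t)=y)\,\E\,D_i^N([\bm X(t)^i,y])\ \ge\ c\,\E\,\bar D_i^N(\bm X(t)).
\]
Averaging \eqref{key} now gives $r_N\to0$ under Assumption 5(b), and we conclude as in (ii). \qed

\end{document}
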